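# Gain–loss prices at the critical level: consensus and a three-eighths law under small transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain–loss price bounds are tightest at the critical level $\lambda^*$, the smallest gain–loss parameter that a market supports. We ask whether writer and buyer agree at this level when trading is continuous and subject to a small proportional spread $\varepsilon$. In complete Itô markets with bounded drift and bounded, uniformly nondegenerate, Lipschitz volatility, we show that $\lambda^*$ is finite. For a bounded Lipschitz function of the log-price path, both critical prices lie within $O(\varepsilon^{3/8})$ of the frictionless price. In the Black–Scholes market with excess return $\mu\neq0$ we find the exact first-order disagreement. The critical prices of calls and puts are Black–Scholes prices with variances $\sigma^2(1\pm v^*+o(v^*))$, where $v^*=\sqrt2\,(4|\mu|\varepsilon/3\sigma^2)^{3/8}$. This formula contains no risk aversion and no rebalancing frequency. In the same market we also expand the prices of smooth path-dependent claims, and show that the two prices of a call or put at levels $\lambda\ge\lambda^*$ merge if and only if $\varepsilon^2\log\lambda\to0$.

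## 1. Introduction

Absence of arbitrage determines the price of a claim only when the claim can be replicated. Proportional transaction costs destroy replication. In the Black–Scholes market the cheapest way to dominate a call is then to buy the stock, however small the costs are [18]. Useful bounds require the writer and the buyer to accept some risk.

The gain–loss criterion of Bernardo and Ledoit [2] accepts a position when its expected gain is at least $\lambda$ times its expected loss. Pınar, Salih and Camcı [16] developed this criterion on finite scenario trees, with and without transaction costs. They drew attention to the smallest value $\lambda^*$ at which the market offers no gain–loss ratio opportunity. This level is determined by the market, and at this level the writer's and buyer's prices may coincide. They proved coincidence for one period and one stock under a nondegeneracy condition, and gave counterexamples with two stocks and with two periods.

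Their work raises the question of how much of this consensus survives in a fully dynamic market. Without costs the question is empty in the Black–Scholes model, where $\lambda^*=\infty$ whenever the excess return is nonzero. Biagini and Pınar [3] count this among the main defects of the criterion.

We answer the question in the presence of a small bid–ask spread $\varepsilon$. For a class of complete multi-asset Itô markets with path-dependent coefficients, $\lambda^*$ is finite and the critical prices of bounded Lipschitz claims agree up to $O(\varepsilon^{3/8})$. For the Black–Scholes market with excess return $\mu\ne0$, volatility $\sigma$ and horizon $T$, we prove that
$$\log\lambda^*=\frac{2T|\mu|^{3/2}}{\sigma\sqrt{3\varepsilon}}+O(1).$$
Our main result is that, exactly at this level, the implied variances of the writer's and buyer's prices of a call or put are
$$\sigma^2\left(1\pm\sqrt2\left(\frac{4|\mu|\varepsilon}{3\sigma^2}\right)^{3/8}+o(\varepsilon^{3/8})\right).$$
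The leading correction is the same for every strike, maturity and horizon. Thus consensus fails for all sufficiently small positive spreads, and is restored in the limit although $\lambda^*$ tends to infinity.

The formula is akin to the variance adjustment of Leland [14], which depends on a chosen rebalancing interval. Utility-based corrections [1,4,13,19] depend on risk aversion, and those of [5] on a loss function and a threshold. Good-deal bounds [2,7] require a chosen ceiling on performance. The stochastic dominance bounds of [8] need no such parameter, but their upper bound for a call does not approach the Black–Scholes price as costs vanish. Error bounds of order $\varepsilon^{1/2}$ for tracking a frictionless portfolio appear in [6], and the order $\varepsilon^{-1/2}$ appears in the leverage problem of Guasoni and Mayerhofer [10], with a different objective and constant. To our knowledge, none of the earlier work determines prices at the critical level in continuous time.

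Several of our tools are borrowed. The duality combines [2,3,16] with Jouini and Kallal [12]. Interpolating a discrete martingale inside the spread is an idea of [11]. Shadow prices built from reflected diffusions and cubic polynomials are familiar from [9,13]. The fourth-power entropy cost in Section 5 is a pathwise dual counterpart of the Whalley–Wilmott correction [19], and bounding convex pay-offs through cumulative variance follows Mykland [15]. The new step is to show that the critical constraint acts as a running entropy budget, and that this budget can be spent without raising the level above $\lambda^*$.

Section 2 describes the market and the duality. Section 3 proves consensus in Itô markets. Section 4 studies the critical level in the Black–Scholes market, and Section 5 derives the prices. Three longer proofs are placed in the Appendix.

## 2. The market, gain–loss ratio opportunities and price systems

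Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ under $P$, with augmented filtration $(\mathcal F_t)$. All amounts are discounted. The mid prices $S=(S^1,\dots,S^d)$ are positive, continuous and adapted, and $\sup_t|S_t|$ has all moments. Stocks are bought at $S^a=e^{\varepsilon/2}S$ and sold at $S^b=e^{-\varepsilon/2}S$. Integrals written without a differential are taken with respect to time.

A *gain* is a finite sum
$$G=\sum_k\big(m_k^-\cdot S^b_{\tau_k}-m_k^+\cdot S^a_{\tau_k}\big),\qquad \sum_k(m_k^+-m_k^-)=0,$$
where the $\tau_k\le T$ are stopping times and the $m_k^\pm\in\mathbb R^d_+$ are bounded and $\mathcal F_{\tau_k}$-measurable. Unlike [16], we charge costs on the closing trade. Gains form a convex cone $\mathcal K$.

For $\lambda\ge1$ let $U_\lambda(Y)=\mathbb E[Y^+]-\lambda\mathbb E[Y^-]$.

**Definition 1.** A *$\lambda$ gain–loss ratio opportunity* is a gain $G$ with $U_\lambda(G)>0$. The *critical level* $\lambda^*$ is the infimum of the $\lambda\ge1$ for which none exists. The writer's and buyer's prices of an integrable cash claim $F$ are
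$$F^w=\inf\{c:U_\lambda(c+G-F)\ge0\text{ for some }G\in\mathcal K\},\qquad F^b=-(-F)^w.$$

**Definition 2.** A *price system* is a pair $(Z,\tilde S)$ of positive continuous processes such that $Z$ and $Z\tilde S$ are martingales and $S^b\le\tilde S\le S^a$. It has *level $\lambda$* if $1\le Z_T\le\lambda$. We write
$$D=Z/Z_0,\qquad dQ=D_T\,dP,\qquad X=\log\tilde S-\log S.$$

The following duality is of a standard kind. We include the proof to fix the setting.

**Proposition 1.** *There is no $\lambda$ gain–loss ratio opportunity if and only if a price system of level $\lambda$ exists. In that case $F^w$ and $F^b$ are the maximum and minimum of $\mathbb E^Q[F]$ over such systems. If $\lambda^*<\infty$, a system of level $\lambda^*$ exists.*

**Proof.** We use the minimax theorem [17] for separately continuous, separately affine functions on two convex sets, one of which is compact. Let $\mathcal Y_\lambda$ be the weak* compact set of random variables $y\in[1,\lambda]$ with $\mathbb E[yG]\le0$ for all $G\in\mathcal K$. Since $U_\lambda(Y)=\min_{1\le y\le\lambda}\mathbb E[yY]$,
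$$\sup_{G\in\mathcal K}U_\lambda(c+G-F)=\min_{y\in\mathcal Y_\lambda}\mathbb E[y(c-F)],$$
with $\min\emptyset=+\infty$. Also $\mathcal Y_{\lambda^*}=\bigcap_{\lambda>\lambda^*}\mathcal Y_\lambda$. All assertions follow once we identify $\mathcal Y_\lambda$ with the set of terminal values $Z_T$ of systems of level $\lambda$.

Given such a system, $G\le\sum_k(m_k^--m_k^+)\cdot\tilde S_{\tau_k}$, and the right side has $Q$-mean zero. Hence $Z_T\in\mathcal Y_\lambda$.

Conversely, let $y\in\mathcal Y_\lambda$ and $dQ=y\,dP/\mathbb E[y]$. The set of $\xi$ with $S_T^b\le\xi\le S_T^a$ is weakly compact in $L^2(Q)$. For finitely many dates $t_k$, the maximum over this set of
$$\mathbb E^Q\sum_k\big[m_k^+\cdot(S^a_{t_k}-\xi)+m_k^-\cdot(\xi-S^b_{t_k})\big]$$
is $-\mathbb E^Q[G]\ge0$, where $G$ comes from making these trades and closing at $T$. By the minimax theorem, one $\xi$ makes the expression nonnegative for all trades. This means that $\mathbb E^Q[\xi|\mathcal F_{t_k}]$ lies in the spread for every $k$. Compactness gives one $\xi$ that works at all rational dates, and continuity extends this to all dates. Take $Z_t=\mathbb E[y|\mathcal F_t]$ and $\tilde S_t=\mathbb E^Q[\xi|\mathcal F_t]$. $\square$

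For any price system write $dD=D\,h\cdot dW$. Then $B=W-\int h$ is a $Q$-Brownian motion, $\tilde S$ is a stochastic integral with respect to $B$, and
$$\log D_t=\int_0^th\cdot dB+\frac12\int_0^t|h|^2.\tag{1}$$
At level $\lambda$ the left side is bounded, so localization gives
$$\mathbb E^Q\int_0^T|h|^2=2\,\mathbb E^Q[\log D_T]\le2\log\lambda.\tag{2}$$

From now on $\varepsilon$ is sufficiently small. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $\varepsilon$, $\lambda$ or the price system.

## 3. Consensus in complete Itô markets

**Assumption 1.** With $x=\log S$, the prices satisfy $dS^i_t=S^i_t(\mu^i_t\,dt+\sigma^i(t,x)\,dW_t)$. The drift $\mu$ is bounded and progressively measurable. The $d\times d$ matrix $\sigma(t,x)$, with rows $\sigma^i$, is measurable, nonanticipative and bounded, and has a bounded inverse. It is Lipschitz in the path $x$ for the supremum norm, uniformly in $t$.

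The frictionless price of $F=f(x)$ is $F^0=\mathbb E[f(x^0)]$, where, for a Brownian motion $B$,
$$dx^{0,i}=\sigma^i(t,x^0)\,dB-\tfrac12|\sigma^i(t,x^0)|^2dt,\qquad x_0^0=\log S_0.\tag{3}$$

**Theorem 1.** *Under Assumption 1, $\log\lambda^*\le C\varepsilon^{-1/2}$. If $f$ is bounded and Lipschitz for the supremum norm, then at every level $\lambda\ge\lambda^*$,*
$$|F^w-F^0|+|F^b-F^0|\le C\varepsilon^{1/2}(1+\log\lambda)^{1/4}.$$
*In particular, both critical prices equal $F^0+O(\varepsilon^{3/8})$.*

**Proof.** Divide $[0,T]$ into intervals of a small common length $\delta$. On $[u,u+\delta]$ put $r^i=\delta^{-1/2}(S^i_{u+\delta}/S^i_u-1)$. Conditionally on $\mathcal F_u$, the vector $r$ has bounded fourth moment and differs from $\delta^{-1/2}\int_u^{u+\delta}\sigma\,dW$ by $O(\sqrt\delta)$ in $L^2$. Its conditional mean is therefore $O(\sqrt\delta)$, and its conditional covariance is uniformly positive definite.

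Let $\psi$ be $r1_{\{|r|\le M\}}$ minus its conditional mean. The matrix $\mathbb E[r\psi^\top|\mathcal F_u]$ is within $C/M$ of that covariance, so it has a bounded inverse for a large fixed $M$. Define
$$\zeta=1-\psi^\top\mathbb E[r\psi^\top|\mathcal F_u]^{-1}\mathbb E[r|\mathcal F_u].$$
Then $|\zeta-1|\le C\sqrt\delta$, $\mathbb E[\zeta|\mathcal F_u]=1$ and $\mathbb E[\zeta r|\mathcal F_u]=0$.

Let $D_T$ be the product of these factors. Under $Q$, the process $S$ is a martingale along the grid. Put $\tilde S_t=\mathbb E^Q[S_T|\mathcal F_t]$. For $t\in[u,u+\delta]$,
$$\frac{\tilde S_t^i}{S_t^i}-1=\frac{\mathbb E[\zeta\,(S^i_{u+\delta}/S^i_t-1)|\mathcal F_t]}{\mathbb E[\zeta|\mathcal F_t]}=O(\delta),$$
because the remaining return has mean $O(\delta)$ and absolute mean $O(\sqrt\delta)$. With $\delta$ comparable to a small multiple of $\varepsilon$, we obtain a price system with $|\log D_T|\le C\varepsilon^{-1/2}$. Rescaling $D$ proves the first assertion.

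Now take any system of level $\lambda$, and write $d\tilde S^i=\tilde S^i(\sigma^i+\Lambda^i)\,dB$. Then
$$dX^i=\Lambda^idB-\big(\mu^i+\sigma^ih+\sigma^i\cdot\Lambda^i+\tfrac12|\Lambda^i|^2\big)dt.$$
Apply Itô's formula to $|X|^2$ and use $|X^i|\le\varepsilon/2$. Up to localizing times,
$$\mathbb E^Q\int|\Lambda|^2\le C\varepsilon^2+C\varepsilon\,\mathbb E^Q\int(1+|h|+|\Lambda|^2).$$
Absorbing the last term and using (2), we get
$$\beta:=\mathbb E^Q\int_0^T|\Lambda|^2\le C\varepsilon(1+\log\lambda)^{1/2}.$$

Solve (3) with this $B$. We have
$$x_t-x_t^0=X_0-X_t+\int_0^t\big(\sigma(\cdot,x)-\sigma(\cdot,x^0)+\Lambda\big)dB+\int_0^t\pi,$$
where $|\pi_t|\le C(\sup_{u\le t}|x_u-x^0_u|+|\Lambda_t|+|\Lambda_t|^2)$. Stop when $\int|\Lambda|^2$ reaches one, which happens with probability at most $\min(\beta,1)$. Up to that time, Doob's and Gronwall's inequalities give $\mathbb E^Q\sup|x-x^0|^2\le C(\varepsilon^2+\beta)$. Thus $|\mathbb E^Q[F]-F^0|\le C(\varepsilon+\sqrt\beta)$, and Proposition 1 completes the proof. $\square$

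## 4. The critical level in the Black–Scholes market

For the rest of the paper we make the following assumption.

**Assumption 2.** There is one stock, and $dS=S(\mu\,dt+\sigma\,dW)$ with constants $\mu\ne0$ and $\sigma>0$.

Write $d\tilde S=\tilde S\sigma(1+\gamma)\,dB$ and $w=2\gamma+\gamma^2$. The variance rate of $\log\tilde S$ is then $\sigma^2(1+w)$, and
$$dX=\sigma\gamma\,dB-\big(\mu+\sigma h+\tfrac12\sigma^2w\big)dt,\qquad dB=dW-h\,dt.\tag{4}$$
Conversely, a solution of (4) with $|X|\le\varepsilon/2$ makes $Z$ and $ZSe^X$ local martingales. In our constructions $Z$ is bounded up to a stopping time and $h$ is bounded afterwards, so both are true martingales.

The relevant growth rate is
$$\rho=\frac{|\mu|^{3/2}}{\sigma\sqrt{3\varepsilon}}.$$
The next result, proved in the Appendix, says that $\log Z$ needs room $\rho$ per unit of remaining time in each direction, and that this much room is enough.

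**Proposition 2.** *There is a constant $C_0>0$ with the following properties.*

1. *Every system of level $\lambda$ satisfies, for all $t\le T$,*
$$\rho(T-t)-C_0\le\log Z_t\le\log\lambda-\rho(T-t)+C_0.$$
2. *A price system given up to a stopping time $\tau$, with $Z$ bounded, can be continued to $T$ so that $|h_t|\le C_0$ and $|\log(Z_t/Z_\tau)|\le\rho(t-\tau)+C_0$ for $t\ge\tau$.*

**Theorem 2.** *Under Assumption 2, $|\log\lambda^*-2\rho T|\le2C_0$.*

**Proof.** Part 1 at $t=0$ gives the lower bound. Part 2 with $\tau=0$ and $Z_0=e^{\rho T+C_0}$ gives the upper bound. $\square$

Put $C_1=4C_0$. By Proposition 2 and Theorem 2, every system of level $\lambda$ obeys
$$\log D_t\le\log(\lambda/\lambda^*)+\rho t+C_1.\tag{5}$$
Every *critical* system, meaning one of level $\lambda^*$, obeys $|\log D_t|\le\rho t+C_1$.

There is also a sufficient condition. Suppose a system starts from the same $Z_0$ as a critical one, and that at a stopping time $t=\tau$,
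$$-\rho t+C_1\le\log D_t\le\log(\lambda/\lambda^*)+\rho t-C_1.\tag{6}$$
Then its continuation by part 2 has level $\lambda$. This follows by adding (6), the bound of part 1 at time zero and the bound of part 2.

To work exactly at $\lambda^*$, we need a critical system that is usually far from both edges of (6).

**Proposition 3.** *There is a critical system with $\mathbb E^Q\sup_t|\log D_t|\le C$.*

**Proof.** Start from any critical system. Put $t_0=C_1/\rho$ and
$$\tau=T\wedge\inf\{t\ge t_0:|\log D_t|\le\rho t-C_1\}.$$
By continuity, $\log D$ keeps its sign on $[t_0,\tau)$. Let $E=\{D_{t_0}>1\}$.

On $E$, the process $N_t=e^{\rho t}/D_t$ stays in $[e^{-C_1},e^{C_1}]$ during $[t_0,\tau]$. Since $1/D$ is a $Q$-martingale, $N$ has $Q$-drift $\rho N$. Optional stopping gives $\rho\,\mathbb E^Q[(\tau-t_0)1_E]\le e^{2C_1}$.

Outside $E$, the inequality $\tau>t\ge t_0$ forces $D_t\le e^{-\rho(t-t_0)}$. This event has $Q$-probability at most $e^{-\rho(t-t_0)}$. Together the two estimates give $\rho\,\mathbb E^Q[\tau]\le C$.

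On $\{\tau<T\}$, replace the system after $\tau$ by the continuation of Proposition 2. By (6) the new system is critical, and its measure is unchanged on $\mathcal F_\tau$. Before $\tau$ we have $|\log D|\le\rho\tau+C_1$. After $\tau$ we have $|h|\le C_0$. The claim follows from (1) and Doob's inequality. $\square$

## 5. Prices of writers and buyers

Let $\lambda=\lambda(\varepsilon)\ge\lambda^*$ satisfy $\varepsilon^2\log\lambda\to0$. By Theorem 2 this includes $\lambda=\lambda^*$.

**Theorem 3.** *Under Assumption 2, let $F$ be a cash-settled call or put on $S$ with strike $K>0$ and maturity $T_0\in(0,T]$. Let $\mathrm{BS}(\Sigma)$ be its Black–Scholes value for total variance $\Sigma$. For $\lambda$ as above, put*
$$v_0=\left[\frac{32\varepsilon^2}{3\sigma^2}\left(\rho+\frac{\log(\lambda/\lambda^*)}{T_0}\right)\right]^{1/4}.$$
*Then, as $\varepsilon\to0$,*
$$F^w=\mathrm{BS}\big(\sigma^2T_0(1+v_0)\big)+o(v_0),\qquad F^b=\mathrm{BS}\big(\sigma^2T_0(1-v_0)\big)+o(v_0).$$
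*At $\lambda=\lambda^*$ we have $v_0=v^*:=\sqrt2\,\big(4|\mu|\varepsilon/(3\sigma^2)\big)^{3/8}$.*

The formula reflects a balance of two rates. Changing the variance of $\tilde S$ by a fraction $v$ costs relative entropy at the rate $3\sigma^2v^4/(32\varepsilon^2)$. By (5), the critical level supplies entropy at the rate $\rho$.

For a general claim one must also decide when to spend this entropy. Define
$$H=\log\lambda-\tfrac12\log\lambda^*,\qquad v=\left(\frac{32\varepsilon^2H}{3\sigma^2T}\right)^{1/4},\qquad\theta_\varepsilon=\frac{\log(\lambda/\lambda^*)}{H}\in[0,1].$$
At the critical level, $\theta_\varepsilon=0$ and $v/v^*\to1$.

Consider $F=f(\log S_{t_1},\dots,\log S_{t_m})$, where $f$ is bounded and has bounded continuous derivatives up to order three. For a continuous log-price path $x$, the Black–Scholes cash gamma of $F$ is
$$\Gamma_t(x)=(\partial_y^2-\partial_y)\Big|_{y=0}\mathbb E\,f\Big(\big(x_{t_i\wedge t}+1_{\{t_i>t\}}[\,y+\sigma(W_{t_i}-W_t)-\tfrac12\sigma^2(t_i-t)\,]\big)_{i\le m}\Big).$$
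It is bounded, and Lipschitz in $x$. Write $\Gamma_t=\Gamma_t(x^0)$, where $x^0_t=\log S_0+\sigma B_t-\sigma^2t/2$. For $\theta\in[0,1]$ put $b(t)=\theta T+(1-\theta)t$ and
$$J_\theta(F)=\sup\left\{\mathbb E\int_0^T\Gamma\alpha\ :\ \int_0^t\alpha^4\le b(t)\text{ for all }t\le T,\text{ a.s.}\right\}.$$
Here $\alpha$ is progressively measurable for the filtration of the Brownian motion $B$.

**Theorem 4.** *Under Assumption 2, let $\lambda$ and $F$ be as just described, and suppose $\theta_\varepsilon\to\theta$. Then*
$$F^w=F^0+\tfrac12\sigma^2vJ_\theta(F)+o(v),\qquad F^b=F^0-\tfrac12\sigma^2vJ_\theta(F)+o(v).$$

The choice $\alpha=\operatorname{sgn}\Gamma$ shows that $J_\theta(F)>0$ unless the cash gamma vanishes identically.

In proving Theorem 3 we may pass to subsequences, so we assume $\theta_\varepsilon\to\theta$ throughout. Theorem 2 gives
$$H^{-1}=O(\sqrt\varepsilon),\qquad v\to0,\qquad v^{-1}=O(\varepsilon^{-3/8}),\qquad\frac TH\big(\log(\lambda/\lambda^*)+\rho t\big)\to b(t),\tag{7}$$
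the last uniformly in $t$. Call a random variable $R$ *negligible* if its second moment under the pricing measure in use is $O(\sqrt\varepsilon)$. Such a variable exceeds any fixed positive number with probability $O(\sqrt\varepsilon)$, which is $o(v)$ by (7).

Both theorems rest on the next two propositions, proved in the Appendix. The first limits the variance of every system. The second shows that the limit can be reached. Constants may depend on the objects declared fixed.

**Proposition 4.** *Every system of level $\lambda$ satisfies $\mathbb E^Q\int_0^T\gamma^2\le Cv^2$. Fix $\eta>0$. For small $\varepsilon$, every such system admits a negligible $R\ge0$ and a continuous, adapted, nondecreasing process $A$, with $A_0=0$ and $A\le b$, such that*
$$\frac1v\int_u^t|w|\le(t-u)^{3/4}(A_t-A_u)^{1/4}+\eta+R\qquad\text{for all }u<t.\tag{8}$$

**Proposition 5.** *Fix $\eta\in(0,1)$ and $\Delta=T/n$ with $n\ge2$. Fix a control $\alpha$ that vanishes on $[0,\Delta)$ and equals $\alpha_i(\log S)$ on $[i\Delta,(i+1)\Delta)$, where $\alpha_i$ is a bounded continuous function of the path up to $i\Delta$. Suppose $\int_0^t\alpha^4\le(1-\eta)b(t)$ for all $t$ and all paths. For small $\varepsilon$ there is a price system, with measure $\hat Q$, such that:*

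1. *it agrees with a critical system on $[0,\Delta]$;*
2. *$\hat Q$ is within $O(\sqrt\varepsilon)$ in total variation of the measure of a system of level $\lambda$;*
3. *$|\gamma|\le Cv$ on $[\Delta,T]$, and $\sup_{t\ge\Delta}|\int_\Delta^t(w/v-\alpha)|\le Cv+R$ with $R$ negligible under $\hat Q$.*

A critical system also has level $\lambda$. By part 1 and (8), under $\hat Q$ we therefore have $\mathbb E^{\hat Q}\int_0^\Delta\gamma^2\le Cv^2$ and
$$\frac1v\int_0^\Delta|w|\le\Delta^{3/4}T^{1/4}+\eta+R,\qquad R\text{ negligible}.\tag{9}$$

**Proof of Theorem 3.** Every price system has $\mathbb E^Q[S_{T_0}]=S_0+O(\varepsilon)$. By put–call parity it suffices to treat the put.

For any price system let $\tilde\Sigma=\sigma^2\int_0^{T_0}(1+w)$. The Dambis–Dubins–Schwarz theorem represents $\tilde S_{T_0}$ as a driftless geometric Brownian motion of unit volatility, evaluated at the stopping time $\tilde\Sigma$. The put pay-off of that motion is a submartingale with values in $[0,K]$. Compare its means at $\tilde\Sigma$ and at a constant $\Sigma$ with its mean at $\tilde\Sigma\wedge\Sigma$. This gives
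$$-K\,Q(\tilde\Sigma<\Sigma)-C\varepsilon\le\mathbb E^Q[F]-\mathrm{BS}(\Sigma)\le K\,Q(\tilde\Sigma>\Sigma)+C\varepsilon.\tag{10}$$

Put $\bar\alpha=(b(T_0)/T_0)^{1/4}$, so that $v_0/v\to\bar\alpha$ by (7). By (8), every system of level $\lambda$ satisfies
$$|\tilde\Sigma-\sigma^2T_0|\le\sigma^2v(T_0\bar\alpha+2\eta)$$
outside an event of probability $o(v)$. Apply (10) and let $\eta\downarrow0$. Since $\mathrm{BS}$ is smooth near $\sigma^2T_0$, we obtain the upper bound on $F^w$ and the lower bound on $F^b$.

For the opposite bounds, take $\alpha=\pm(1-\eta)^{1/4}\bar\alpha$ on the grid intervals contained in $[\Delta,T_0]$, and $\alpha=0$ elsewhere. Proposition 5 applies because $b(t)/t$ is nonincreasing. By its third part and (9),
$$\pm(\tilde\Sigma-\sigma^2T_0)\ge\sigma^2v\big[(T_0-2\Delta)(1-\eta)^{1/4}\bar\alpha-\Delta^{3/4}T^{1/4}-2\eta\big]$$
outside an event of $\hat Q$-probability $o(v)$. Apply (10) under $\hat Q$. Passing to the system of level $\lambda$ in part 2 changes the price by $o(v)$. Let $\varepsilon\to0$ and then $\eta,\Delta\to0$. $\square$

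**Proof of Theorem 4.** Consider any price system with $\mathbb E^Q\int_0^T\gamma^2\le Cv^2$. Apply Itô's formula to the Black–Scholes value of the claim along $\tilde S$, between consecutive dates $t_i$. This yields
$$\mathbb E^Q[F]=F^0+\frac{\sigma^2}2\mathbb E^Q\int_0^T\Gamma(\log\tilde S)\,w+O(\varepsilon).$$
Moreover $\log\tilde S-x^0=X_0+\sigma\int\gamma\,dB-\frac12\sigma^2\int w$, so $\mathbb E^Q\sup|\log\tilde S-x^0|=O(v)$. Since $\Gamma$ is bounded and Lipschitz, the Cauchy–Schwarz inequality gives
$$\mathbb E^Q[F]=F^0+\frac{\sigma^2}2\mathbb E^Q\int_0^T\Gamma w+O(v^{3/2}+\varepsilon).\tag{11}$$

We bound $F^w$ from above first. Take a system of level $\lambda$, its process $A$ from Proposition 4, and $\Delta=T/n$. Define $\alpha=0$ on $[0,\Delta)$ and
$$\alpha=\big((A_{i\Delta}-A_{(i-1)\Delta})/\Delta\big)^{1/4}\quad\text{on }[i\Delta,(i+1)\Delta).$$
This control is adapted and satisfies $\int_0^t\alpha^4\le b(t)$.

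On each grid interval let $\Gamma^n$ be the average of $|\Gamma|$ over the next interval, with $\Gamma^n=0$ on the last one. The $L^2(dt\,dQ)$ distance $\delta_n$ between $\Gamma^n$ and $|\Gamma|$ does not depend on the system or on $\varepsilon$, and tends to zero. Applying (8) on each interval gives
$$\frac1v\mathbb E^Q\int_0^T|\Gamma||w|\le\mathbb E^Q\int_0^T|\Gamma|\alpha+Cn\big(\eta+\mathbb E^Q[R]\big)+C\delta_n+Cv.$$

Replace $\alpha$ by its conditional expectation given the whole path of $B$. This leaves the first term on the right unchanged. The new control is adapted to $B$, because later increments of $B$ are independent of $\mathcal F_{i\Delta}$, and it meets the budget by Jensen's inequality. Multiplying it by $\operatorname{sgn}\Gamma$ shows that the first term is at most $J_\theta(F)$. Let $\varepsilon\to0$, then $\eta\to0$, then $n\to\infty$, and use (11).

For the lower bound, take a control admissible for $J_\theta(F)$. Replace it by zero on the first grid interval, and on each later interval by its average $\alpha_i$ over the preceding one. These step controls converge to it in $L^2$ as $n\to\infty$. Jensen's inequality gives
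$$\Delta\sum_{k\le i}\alpha_k^4\le b(i\Delta).$$
Approximate each $\alpha_i$ in probability by bounded continuous functions of $x^0$ up to time $i\Delta$. Truncate the approximations, successively in $i$, at the largest modulus that the last inequality permits. This preserves continuity and convergence. After multiplication by $(1-\eta)^{1/4}$, we have controls of the form required in Proposition 5, with $\Delta$ and $\eta$ arbitrarily small and with values arbitrarily close to $J_\theta(F)$.

Fix such a control and work under $\hat Q$. On $[\Delta,T]$ the process $w/v-\alpha$ is bounded, and its primitive tends to zero uniformly in probability. Approximating $\Gamma$ by step processes therefore gives
$$\mathbb E^{\hat Q}\int_\Delta^T\Gamma\,(w/v-\alpha)\to0.$$
Also $\alpha_i(\log S)-\alpha_i(x^0)\to0$ in probability, because $\sup|\log S-x^0|\to0$ in probability and the law of $x^0$ is fixed. The interval $[0,\Delta]$ is controlled by (9). Now (11) and part 2 of Proposition 5 give the matching lower bound on $F^w$.

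The buyer's formula follows from $J_\theta(-F)=J_\theta(F)$. $\square$

We can now say exactly which levels lead to consensus.

**Corollary 1.** *Under Assumption 2, let $\lambda(\varepsilon)\ge\lambda^*$ be arbitrary and let $F$ be a call or put as in Theorem 3. Then $F^w-F^b\to0$ if and only if $\varepsilon^2\log\lambda\to0$.*

**Proof.** Sufficiency is part of Theorem 3. Suppose that along a sequence $\varepsilon^2\log\lambda$ stays above a positive constant while $d_\varepsilon=F^w-F^b\to0$. Put $\log\lambda'=\log\lambda^*+d_\varepsilon/\varepsilon^2$. Eventually $\lambda'\le\lambda$, so the price interval at $\lambda'$ lies inside the one at $\lambda$. Since $\mathrm{BS}'>0$, Theorem 3 at level $\lambda'$ gives $d_\varepsilon>0$ and $d_\varepsilon\ge d_\varepsilon^{1/4}/C$. This contradicts $d_\varepsilon\to0$. $\square$

**Example 1.** Take $\mu=8\%$ and $\sigma=20\%$. Table 1 evaluates the leading terms of Theorem 3 at the critical level. These are asymptotic values, meant for $\rho T_0$ large, and are not exact prices.

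**Table 1.** Leading-order critical implied volatilities $\sigma\sqrt{1\mp v^*}$.

| Spread $\varepsilon$ | $\rho$ | $v^*$ | Buyer | Writer |
|---|---|---|---|---|
| $10^{-3}$ | 2.07 | 0.153 | 18.4% | 21.5% |
| $10^{-4}$ | 6.53 | 0.065 | 19.3% | 20.6% |
| $10^{-5}$ | 20.66 | 0.027 | 19.7% | 20.3% |

## 6. Conclusions

Under Assumption 1, a small spread makes the critical gain–loss level finite, and the critical prices of bounded Lipschitz claims converge to the replication price. In the Black–Scholes market with nonzero excess return, the rate $\varepsilon^{3/8}$ is exact. The leading correction is a flat shift of implied variance for calls and puts, and the value of a control problem with a running budget for smooth path-dependent claims. The consensus observed on small trees in [16] thus holds in the limit, and the remaining disagreement is fixed to first order by $\mu$, $\sigma$ and $\varepsilon$.

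Our price proofs are dual and do not exhibit optimal hedges. The sharp constants beyond the Black–Scholes market also remain open.

## Appendix A

**Proof of Proposition 2.** Put $L=\sqrt{3\varepsilon/|\mu|}$ and $\delta=\operatorname{sgn}\mu$, so that $\rho=|\mu|/(\sigma L)$. The symbol $\asymp$ means equality up to factors bounded above and away from zero.

*Part 1.* We test the system against two portfolios, one of nonnegative and one of nonpositive liquidation value. Fix $t$ and a sign $s=\pm1$, and put $m=s(\mu/\sigma-\sigma/2)$. Starting from $Y_t=L$ and $\ell_t=0$, let
$$dY_u=s\,dW_u+m\,du-d\ell_u,$$
where $\ell$ reflects $Y$ downwards at $L$. Stop all processes at $\nu$, the minimum of $T$ and the first zero of $Y$. Define
$$S^{\rm in}=e^{\delta\varepsilon/2}S,\qquad S^{\rm out}=e^{-\delta\varepsilon/2}S,\qquad\bar S=S^{\rm out}e^{-s\sigma Y},$$
$$z=s\sigma L+\delta\varepsilon,\qquad k=\frac{s\sigma}{1-e^{-z}}>0,\qquad\varphi=\frac{\delta e^{k\ell}}{\bar S}.$$
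The portfolio holds $\varphi$ shares and cash $-\varphi\bar S$.

We have $d\log\bar S=s\sigma\,d\ell$, and hence $d\varphi=\varphi ke^{-z}d\ell$. On $\{Y=L\}$ we have $S^{\rm in}=e^z\bar S$. Therefore $d(\varphi\bar S)=S^{\rm in}d\varphi$, and $d\varphi$ has sign $\delta$. The value $\tilde V=\varphi(\tilde S-\bar S)$ satisfies
$$d\tilde V=\varphi\,d\tilde S+(\tilde S-S^{\rm in})\,d\varphi,$$
and the last term is nonpositive. The density $D$ is bounded, and the suprema of $|\varphi|$ and $\tilde S$ have all moments. Hence $\tilde V$ is a $Q$-supermartingale.

The liquidation value
$$V=\varphi(S^{\rm out}-\bar S)=\delta e^{k\ell}(e^{s\sigma Y}-1)$$
is at most $\tilde V$. Consequently
$$\mathbb E[Z_TV_\nu|\mathcal F_t]\le Z_t\tilde V_t.\tag{12}$$
Here $\delta sV\asymp e^{k\ell}Y$. Also $\delta s\tilde V_t\asymp L$, because $\tilde V_t-V_t=O(\varepsilon)$.

To estimate the mean of $V_\nu$, let $\psi(y)=y-my^2+cy^3/3$, with $c$ chosen so that $\psi'(L)=k\psi(L)$. Since $\delta\varepsilon=\mu L^2/3$,
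$$kL=1+\Big(\frac{s\sigma}2-\frac{s\mu}{3\sigma}\Big)L+O(L^2).$$
The condition on $c$ reads
$$cL^2\Big(1-\frac{kL}3\Big)=kL(1-mL)-1+2mL=\frac{2s\mu}{3\sigma}L+O(L^2).$$
Thus $c=\delta s\rho+O(1)$. On $[0,L]$ we obtain $\psi(y)=y(1+O(L))$ and
$$\tfrac12\psi''+m\psi'=y(c-2m^2+mcy)=(\delta s\rho+O(1))\psi.$$

In Itô's formula for $e^{k\ell}\psi(Y)$ the terms in $d\ell$ cancel. This nonnegative process therefore has drift equal to $\delta s\rho+O(1)$ times itself, also after absorption at zero. Its stochastic integral is a martingale, because $\ell$ has all exponential moments. Hence
$$\mathbb E[|V_\nu|\,|\mathcal F_t]\asymp Le^{\delta s\rho(T-t)}.$$
For $s=\delta$, insert $Z_T\ge1$ in (12) to get the lower bound on $Z_t$. For $s=-\delta$, insert $Z_T\le\lambda$ to get the upper bound. By continuity both hold for all $t$ simultaneously.

*Part 2.* The cubic
$$q(y)=\frac{\delta\varepsilon}2+\mu\Big(\frac{2y^3}{3L}-y^2\Big)$$
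maps $[0,L]$ bijectively onto $[-\varepsilon/2,\varepsilon/2]$, and $q'(0)=q'(L)=0$. Starting from $Y_\tau=q^{-1}(X_\tau)$, let $dY=s\,dW+d\ell^0-d\ell^L$ be reflected in $[0,L]$, with $s=\pm1$. Then $X=q(Y)$ solves (4) with
$$\gamma=\frac{sq'(Y)}\sigma,\qquad h=h_s(Y)=-\frac{2\mu Y/L+\sigma^2w/2}{\sigma(1+\gamma)}.$$
Since $q'=O(L)$ and $q''=O(1)$, the function $h_s$ is bounded and
$$h_s(0)=0,\qquad h_s(L)=-\frac{2\mu}\sigma,\qquad h_s'=-2\delta\rho+O(1).$$
Let $\Phi(y)=\int_0^yh_s(y')\,dy'$, which is $O(L)$. Itô's formula gives
$$d\log Z=s\,d\Phi(Y)-\frac{2s\mu}\sigma\,d\ell^L+(\delta s\rho+O(1))\,dt.$$
Over an interval $[u,t]$ on which $s=\delta$, the increment of $\log Z$ is therefore at most $\rho(t-u)+C$. Over one on which $s=-\delta$, it is at least $-\rho(t-u)-C$.

Begin with $s=\delta$. Switch to $s=-\delta$ when $\log(Z/Z_\tau)$ reaches $-1$, switch back when it reaches $1$, and repeat. The switches do not accumulate, since $h$ is bounded. In the first mode $\log(Z_t/Z_\tau)$ lies in $[-1,\,1+\rho(t-\tau)+C]$. In the second it lies in the reflection of this interval about zero. $\square$

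The remaining two proofs use the scaled variables
$$\xi=\frac{2X}\varepsilon\in[-1,1],\qquad a=\frac{2\gamma}v,\qquad j=-\frac{2\varepsilon h}{\sigma v^2},\qquad\omega=\frac{\sigma v}\varepsilon.$$
Then $w/v=a+va^2/4$, and (4) becomes
$$d\xi=\omega a\,dB+\omega^2(j-e)\,dt,\qquad e=\frac{\varepsilon(2\mu+\sigma^2w)}{\sigma^2v^2}.\tag{13}$$
By (7), $|e|\le C\varepsilon^{1/4}(1+a^2)$ and $\omega^{-1}=O(\varepsilon^{5/8})$. By the definition of $v$, equation (1) becomes
$$\frac TH\log D_t=I_t+\frac TH\int_0^th\,dB,\qquad I_t=\frac43\int_0^tj^2.\tag{14}$$
Let $g(y)=(3y-y^3)/2$. It is an increasing bijection of $[-1,1]$, with $g'(y)=\frac32(1-y^2)$. The letter $R$ denotes a nonnegative negligible variable that may change from line to line.

**Proof of Proposition 4.** By (2), (5) and (7), $\mathbb E^Q\int_0^Th^2\le CH$. Doob's inequality shows that the supremum of the stochastic integral term in (14) is negligible. Using (5) and (7) again,
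$$I_t\le b(t)+o(1)+R\qquad\text{for all }t,\tag{15}$$
where $o(1)$ is deterministic and independent of the system. Put $A=\min(I,b)$. This process has the stated properties, and
$$I_t-I_u\le A_t-A_u+o(1)+R.$$

Fix $\kappa\in[\frac12,1)$ and put $p=g^{-1}(\kappa\xi)$. Apply Itô's formula to a primitive of $\xi\mapsto g^{-1}(\kappa\xi)$, which is smooth on $[-1,1]$. By (13),
$$\int_u^t\Big[(j-e)p+\frac{\kappa a^2}{2g'(p)}\Big]\le\frac C{\omega^2}-\frac1\omega\int_u^tpa\,dB.$$
Since $g'\le3/2$, for small $\varepsilon$ the part of $|e|$ proportional to $a^2$ is absorbed on replacing $\kappa$ by $\kappa^2$. Thus
$$\int_u^t\Big[jp+\frac{\kappa^2a^2}{2g'(p)}\Big]\le C\varepsilon^{1/4}-\frac1\omega\int_u^tpa\,dB.\tag{16}$$

The integrand is at least $a^2/12-|j|$. Localization and (15) give $\mathbb E^Q\int_0^Ta^2\le C$, which is the first assertion. By Doob's inequality, the right side of (16) is then at most $R$ for all $u<t$. With (15) this also gives $\int_0^Ta^2\le C+R$.

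For every $\alpha>0$ we have
$$\kappa\alpha|a|\le\frac{\kappa^2a^2}{2g'(p)}+\frac34\alpha^2(1-p^2),\qquad0\le jp+\frac{j^2}{3\alpha^2}+\frac34\alpha^2p^2.$$
Add these inequalities, integrate, and use (16). Simultaneously for all $u<t$ and $\alpha>0$,
$$\kappa\int_u^t|a|\le\frac34\alpha(t-u)+\frac{I_t-I_u}{4\alpha^3}+\frac R\alpha.$$
Fix $\eta'\in(0,1)$ and choose, path by path, $\alpha=((A_t-A_u)/(t-u))^{1/4}+\eta'$. Then
$$\kappa\int_u^t|a|\le(t-u)^{3/4}(A_t-A_u)^{1/4}+\eta'T+\frac{o(1)+R}{\eta'^3}.$$
The first term on the right is at most $T$. Also $\int_0^T|w/v-a|\le v(C+R)$. Taking $\kappa$ close to one and $\eta'$ small, and then $\varepsilon$ small, proves (8). $\square$

**Proof of Proposition 5.** Use the system of Proposition 3 up to time $\Delta$. Starting from $Y_\Delta=g^{-1}(\xi_\Delta)$, solve
$$dY=\omega\alpha\,(dW-h\,dt)+d\ell^--d\ell^+$$
with reflection in $[-1,1]$, where
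$$\gamma=\frac{v\alpha g'(Y)}2,\qquad h=\frac{3\sigma v^2}{4\varepsilon}\alpha^2Y-\frac{\mu+\sigma^2w/2}\sigma.$$
On each grid interval $\alpha$ is known at the start and the drift is a polynomial in $Y$, so there is a strong solution. Put $\xi=g(Y)$. Since $g'(\pm1)=0$, equation (13) holds with
$$a=\alpha g'(Y),\qquad j-e=-\tfrac32\alpha^2Y.$$
We have therefore defined a price system. Let $\hat Q$ be its measure. Part 1 and the bound on $\gamma$ hold by construction.

The function $\chi(y)=y^4/6-y^2/3$ has $\chi'(\pm1)=0$ and $\chi''/2=y^2-1/3$. On a grid interval starting at $u$, Itô's formula gives
$$\alpha^2\int_u^t\Big(Y^2-\frac13\Big)=\frac{\chi(Y_t)-\chi(Y_u)}{\omega^2}-\frac\alpha\omega\int_u^t\chi'(Y)\,dB.$$
Divide by $|\alpha|$ if $|\alpha|\ge1/\omega$, and use $|Y|\le1$ otherwise. In both cases,
$$\Big|\alpha\int_u^t\Big(Y^2-\frac13\Big)\Big|\le\frac C\omega+\frac1\omega\Big|\int_u^t\chi'(Y)\,dB\Big|\le R.$$
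Now
$$a-\alpha=-\tfrac32\alpha\big(Y^2-\tfrac13\big),\qquad\tfrac43j^2-\alpha^4=3\alpha^4\big(Y^2-\tfrac13\big)+O(\varepsilon^{1/4}).$$
The first identity proves part 3.

Next, $(T/H)\log D_\Delta$ is bounded, and by Proposition 3 its absolute mean is $O(\sqrt\varepsilon)$. It is therefore negligible. After $\Delta$ we have $h^2\le CH$. The second identity and (14) thus give
$$\sup_{t\ge\Delta}\Big|\frac TH\log D_t-\int_0^t\alpha^4\Big|\le R.$$

For $t\ge\Delta$, the unused budget $b(t)-\int_0^t\alpha^4$ is at least $\eta\Delta$. By (7), the upper inequality in (6) is strict throughout $[\Delta,T]$, except with $\hat Q$-probability $O(\sqrt\varepsilon)$. The lower inequality can fail to be strict only if $D$ falls to $e^{C_1-\rho\Delta}$. By the maximal inequality for the $\hat Q$-martingale $1/D$, this has probability at most $e^{C_1-\rho\Delta}=O(\sqrt\varepsilon)$.

Finally we define a system of level $\lambda$. If (6) fails at time $\Delta$, set $\tau=\Delta$ and keep the critical system until $T$. Otherwise follow the system just constructed until the first time $\tau\ge\Delta$ at which an inequality in (6) becomes an equality, or until $\tau=T$. Then continue by Proposition 2.

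In both cases $1\le Z_T\le\lambda$. The resulting measure agrees with $\hat Q$ on $\mathcal F_\tau$, and $\hat Q(\tau<T)=O(\sqrt\varepsilon)$. This proves part 2. $\square$

## References

[1] G. Barles, H.M. Soner, Option pricing with transaction costs and a nonlinear Black–Scholes equation, Finance and Stochastics 2 (1998) 369–397.

[2] A.E. Bernardo, O. Ledoit, Gain, loss, and asset pricing, Journal of Political Economy 108 (2000) 144–172.

[3] S. Biagini, M.Ç. Pınar, The best gain-loss ratio is a poor performance measure, SIAM Journal on Financial Mathematics 4 (2013) 228–242.

[4] M. Bichuch, Pricing a contingent claim liability with transaction costs using asymptotic analysis for optimal investment, Finance and Stochastics 18 (2014) 651–694.

[5] B. Bouchard, L. Moreau, H.M. Soner, Hedging under an expected loss constraint with small transaction costs, SIAM Journal on Financial Mathematics 7 (2016) 508–551.

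[6] B. Bouchard, J. Muhle-Karbe, Simple bounds for utility maximization with small transaction costs, Stochastic Processes and their Applications 146 (2022) 98–113.

[7] J.H. Cochrane, J. Saá-Requejo, Beyond arbitrage: Good-deal asset price bounds in incomplete markets, Journal of Political Economy 108 (2000) 79–119.

[8] G.M. Constantinides, S. Perrakis, Stochastic dominance bounds on derivatives prices in a multiperiod economy with proportional transaction costs, Journal of Economic Dynamics and Control 26 (2002) 1323–1352.

[9] S. Gerhold, P. Guasoni, J. Muhle-Karbe, W. Schachermayer, Transaction costs, trading volume, and the liquidity premium, Finance and Stochastics 18 (2014) 1–37.

[10] P. Guasoni, E. Mayerhofer, The limits of leverage, Mathematical Finance 29 (2019) 249–284.

[11] P. Guasoni, M. Rásonyi, W. Schachermayer, Consistent price systems and face-lifting pricing under transaction costs, Annals of Applied Probability 18 (2008) 491–520.

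[12] E. Jouini, H. Kallal, Martingales and arbitrage in securities markets with transaction costs, Journal of Economic Theory 66 (1995) 178–197.

[13] J. Kallsen, J. Muhle-Karbe, Option pricing and hedging with small transaction costs, Mathematical Finance 25 (2015) 702–723.

[14] H.E. Leland, Option pricing and replication with transactions costs, Journal of Finance 40 (1985) 1283–1301.

[15] P.A. Mykland, Conservative delta hedging, Annals of Applied Probability 10 (2000) 664–683.

[16] M.Ç. Pınar, A. Salih, A. Camcı, Expected gain–loss pricing and hedging of contingent claims in incomplete markets by linear programming, European Journal of Operational Research 201 (2010) 770–785.

[17] M. Sion, On general minimax theorems, Pacific Journal of Mathematics 8 (1958) 171–176.

[18] H.M. Soner, S.E. Shreve, J. Cvitanić, There is no nontrivial hedging portfolio for option pricing with transaction costs, Annals of Applied Probability 5 (1995) 327–355.

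[19] A.E. Whalley, P. Wilmott, An asymptotic analysis of an optimal hedging model for option pricing with transaction costs, Mathematical Finance 7 (1997) 307–324.
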